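# False Contours: A Sharp Dimension Threshold for General Contour Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

General Contour Regression (GCR) keeps the lines along which the response varies little, and treats their directions as orthogonal to the central subspace. We ask which lines are actually kept as the threshold decreases to the noise level. Besides the intended lines there can be *false contours*: straight lines lying in curved level sets of the link function. For a generic polynomial link of degree $d$ in $q$ indices, we show that false contours, when present, dominate the selection exactly when $q>D=d(d+1)/2$, and we find the limiting law of the retained pairs. Two sharp results follow for predictors with positive log-concave densities. GCR recovers the central subspace in the limit, for every such density and almost every link, if and only if $q\le D$. Under ellipticity the bound becomes $q\le D+1$, and only $D+1$ directions can be guaranteed however large $q$ is. In particular, the published exhaustiveness theorem for GCR is false as stated. We also give quadratic regressions with normal predictors on which the sample algorithm is inconsistent at practical thresholds.

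## 1 Introduction and Background

Sufficient dimension reduction looks for a few linear combinations of a predictor $X\in\mathbb R^p$ that carry all its information about a response $Y$ (Cook, 1998). We work with the location model

$$Y=f(\beta^TX)+\mathcal E,\qquad \mathcal E\perp\!\!\!\perp X,\quad E\mathcal E=0,\quad \operatorname{var}\mathcal E=\sigma^2, \tag{1}$$

where $\mathcal S=\operatorname{span}(\beta)$ is the central subspace and has dimension $q<p$. A method is *exhaustive* if its population version returns all of $\mathcal S$. Sliced inverse regression (Li, 1991) and sliced average variance estimation (Cook and Weisberg, 1991) need not be.

Li, Zha and Chiaromonte (2004, 2005) introduced GCR to obtain exhaustiveness. Let $\tilde X$ be an independent copy of $X$, let $H=\tilde X-X$, and let $V=V(X,\tilde X)$ be the variance of the response along the line through the two points. Put

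$$K(c)=E[HH^T\mid V\le c],\qquad c>\sigma^2 .$$

With $\Sigma=\operatorname{var}X$, the population GCR subspace $\mathcal S(c)$ is spanned by the eigenvectors of $\Sigma^{-1}K(c)$ for its $q$ smallest eigenvalues. Ties may be broken arbitrarily. The distance between two subspaces is the spectral norm of the difference of their orthogonal projections.

Two claims support the method. First, Theorems 3.1 and 3.2 of Li, Zha and Chiaromonte (2004) assert that $\mathcal S(c)=\mathcal S$ for all small thresholds whenever $X$ is elliptical. Second, their Theorem 4.1 conditions on $V=\sigma^2$ to suggest that ellipticity becomes unnecessary as $c\downarrow\sigma^2$. The most complete later analysis we know is that of Liu and Liao (2020). They quote the first claim as proved, assume a quantitative version of it, and derive estimation rates.

The proof of that Theorem 4.1 takes $V=\sigma^2$ to be equivalent to $H\perp\mathcal S$. But a curved level set can contain straight lines, as a one-sheeted hyperboloid does. Such lines form a null set, and so do the lines orthogonal to $\mathcal S$. Conditioning on $V\le c$ therefore sets up a competition between two null sets.

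In this paper we decide that competition for polynomial links of degree $d\ge2$ and positive log-concave predictor densities. Write $D=d(d+1)/2$. For almost every link the outcome is as follows.

- If $q\le D$, then $\mathcal S(c)\to\mathcal S$, with or without ellipticity.
- If $q=D+1$, then GCR is exhaustive under ellipticity. Without ellipticity it can stay biased as $c\downarrow\sigma^2$.
- If $q\ge D+2$, then GCR recovers at least $D+1$ directions under ellipticity. With normal predictors and $p$ large enough, it recovers no more on a set of links of positive measure.

Thus ellipticity is worth exactly one index. The positive statements need no assumption about an eigenvalue gap.

The number $D$ also occurs, through the same homogeneity count, in the asymptotics for rational lines on hypersurfaces (Brandes, 2020). Our tools are classical: Gelfand–Leray measures, Blaschke–Petkantschin coordinates, and averaging over coefficients as in the Kac–Rice formula.

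## 2 False Contours

We assume the following throughout.

**Assumption 2.1** *The density $g$ of $X$ is positive and log-concave on $\mathbb R^p$. The link $f$ belongs to the space $\mathcal P_d$ of polynomials of degree at most $d$ on $\mathbb R^q$, where $d\ge2$.*

Such a density is continuous and decays at least exponentially. Choose coordinates in which $\mathcal S=\mathbb R^q\times\{0\}$. Let $P$ be the projection onto $\mathcal S$, identified with $\mathbb R^q$, and let $Q=I-P$. Then

$$V(x,x+h)=\sigma^2+\operatorname{var}f(Px+T\,Ph),$$

where $T$ has density proportional to $g(x+th)$. We write $c=\sigma^2+\delta^2$ and $A_\delta=\{V\le c\}$. The constants $C,N$ may change from line to line and never depend on $\delta$.

Define $b=(b_1,\dots,b_d)$ by

$$f(a+tv)=f(a)+\sum_{k=1}^d b_k(a,v)t^k,\qquad a,v\in\mathbb R^q .$$

Note that $b_k$ is homogeneous of degree $k$ in $v$. A *false contour* is a line in $\mathbb R^q$ on which $f$ is constant. It corresponds to a zero of $b$ with $v\ne0$.

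Call $f$ *regular* if, for each $j\le d$, the derivative of $(b_1,\dots,b_j)$ has rank $j$ at each of its zeros with $v\neq0$. We use the parametric transversality theorem: if $0$ is a regular value of a smooth family of maps, then it is a regular value of almost every member (Guillemin and Pollack, 1974). For fixed $a$ and $v\ne0$, the linear map $f\mapsto b(a,v)$ is onto. Hence **almost every $f\in\mathcal P_d$ is regular**.

Regularity is invariant under affine changes of variables. It also ensures that $\mathcal S$ is the central subspace. Indeed, if $f$ were invariant along some $v\neq0$, then $b(a,v)$ would vanish and only $b_1$ could have a nonzero derivative there.

**Example 2.1** Let $X\sim N(0,I_6)$ and $f(x)=x_1^2+x_2^2+x_3^2+x_4^2-x_5^2/10$. Any nondegenerate quadratic form $x^TAx$ is regular for $d=2$, because $b_1=2a^TAv$, $b_2=v^TAv$ and $Av\neq0$. Here the unit direction $\theta$ of every false contour has $\theta_5^2=10/11$. Theorem 3.1 will show that $K(c)$ converges to a multiple of

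$$\operatorname{diag}\left(\tfrac1{22},\tfrac1{22},\tfrac1{22},\tfrac1{22},\tfrac{20}{11},1\right).$$

So at all small thresholds GCR discards the relevant predictor $x_5$ and keeps the irrelevant predictor $x_6$.

To state the general result we need a measure on false contours. Let $\mathcal L=\{(a,\theta):|\theta|=1,\ a\perp\theta\}$ be the space of oriented lines in $\mathbb R^q$, with measure $da\,d\theta$. Let $Z_f\subset\mathcal L$ be the zero set of $b$. At a point of $Z_f$, the directions $(\theta,0)$ and $(0,\theta)$ are complementary to $\mathcal L$ and lie in the kernel of the derivative of $b$. So for regular $f$, the restriction of $b$ to $\mathcal L$ is a submersion along $Z_f$. Hence $Z_f$ is empty or is a manifold of dimension $2q-2-d$.

In local coordinates $(b,z)$ on $\mathcal L$, write $da\,d\theta=j(b,z)\,db\,dz$. The Gelfand–Leray measure on $Z_f$ is $d\lambda_f=j(0,z)\,dz$. It has full support in $Z_f$ and satisfies

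$$\lambda_f(|a|<R)\le\liminf_{\delta\to0}\,(2\delta)^{-d}\operatorname{meas}\{(a,\theta)\in\mathcal L:|a|<R,\ \max_k|b_k|\le\delta\}. \tag{2}$$

Next we introduce coordinates for pairs $(x,\tilde x)$ whose difference $h$ has $Ph\ne0$ and $Qh\ne0$. Write

$$u=\frac h{|h|}=s\theta+\sqrt{1-s^2}\,\xi,\qquad x=m+tu,\qquad \tilde x=m+\tilde tu,$$

where $0<s<1$, the vectors $\theta\in\mathcal S$ and $\xi\in\mathcal S^\perp$ have unit length, $m\perp u$ and $t<\tilde t$. Decompose $m=a+J\zeta$ with $a\in\mathcal S\cap\theta^\perp$ and $\zeta\in\mathcal S^\perp$. Here $J$ is the isometry that fixes $\mathcal S^\perp\cap\xi^\perp$ and sends $\xi$ to $s\xi-\sqrt{1-s^2}\,\theta$. Then $|m|^2=|a|^2+|\zeta|^2$, and polar coordinates for $h$ give

$$dx\,d\tilde x=(\tilde t-t)^{p-1}s^{q-1}(1-s^2)^{\frac{p-q}2-1}\,dt\,d\tilde t\,d\zeta\,ds\,d\xi\,da\,d\theta. \tag{3}$$

Let $\Gamma$ be the covariance matrix of $(T,\dots,T^d)$ when $T$ has density proportional to $g(m+tu)$.

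**Theorem 2.1** *Let $f$ be regular and let $c\downarrow\sigma^2$.*

*(a) If $q\le D$ or $Z_f=\emptyset$, then $|PH|/|H|\to0$ in probability given $A_\delta$. The matrices $K(c)$ stay bounded, each of their limit points has kernel $\mathcal S$, and $\mathcal S(c)\to\mathcal S$.*

*(b) If $q>D$ and $Z_f\ne\emptyset$, then $\delta^{-d}\Pr((X,\tilde X)\in\cdot\,,A_\delta)$ converges weakly, together with its second moments, to the finite nonzero measure*

$$d\mu=c_d\,\frac{g(x)g(\tilde x)}{\sqrt{\det\Gamma}}\,(\tilde t-t)^{p-1}s^{q-D-1}(1-s^2)^{\frac{p-q}2-1}\,dt\,d\tilde t\,d\zeta\,ds\,d\xi\,d\lambda_f(a,\theta), \tag{4}$$

*where $c_d$ is the volume of the unit ball in $\mathbb R^d$. Under $\mu$, almost every line projects onto a false contour.*

The idea is that a line is kept when $|b_k(a,\theta)|$ is at most about $\delta/s^k$ for every $k$. This has probability about $\delta^ds^{-D}$. The weight $s^{-D}$ is integrable against $s^{q-1}ds$ exactly when $q>D$. The next three lemmas make this precise.

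**Lemma 2.1** *Define $L\ge0$ by $g(x)g(x+h)=e^{-L}\|g\|_\infty^2$. Then*

$$|b(Px,Ph)|\le C(1+L)^d\,(V(x,x+h)-\sigma^2)^{1/2}.$$

*On each compact subset of $\{h\neq0\}$ we also have $V(x,x+h)-\sigma^2\le C|b(Px,Ph)|^2$.*

PROOF. Let $t_*$ maximize $\gamma(t)=g(x+th)$, and let $I_y=\{t:\gamma(t)\ge e^{-y}\gamma(t_*)\}$. By concavity of $\log\gamma$, we have $I_y-t_*\subset(1+y)(I_1-t_*)$. Therefore

$$\int\gamma=\gamma(t_*)\int_0^\infty e^{-y}|I_y|\,dy\le2\gamma(t_*)|I_1|.$$

So the density of $T$ is at least $1/(2e|I_1|)$ on the interval $I_1$.

Let $\phi(t)$ be $f(Px+tPh)$ minus its mean. Equivalence of norms on polynomials of degree at most $d$ gives $\sup_{I_1}\phi^2\le C(V-\sigma^2)$. Now $[0,1]\subset I_L$, which lies in the $(1+L)$-fold dilate of $I_1$ about $t_*$. Hence

$$|b|\le C\sup_{[0,1]}|\phi|\le C(1+L)^d\sup_{I_1}|\phi|.$$

For the last assertion, $V-\sigma^2$ is a quadratic form in $b$ whose coefficients are continuous in $(x,h)$. □

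Let $r$ be the largest $j\le d$ for which $(b_1,\dots,b_j)$ has a zero with $v\ne0$, with $r=0$ if there is none. Thus $Z_f\neq\emptyset$ exactly when $r=d$.

**Lemma 2.2** *Let $f$ be regular, $R\ge1$ and $0<\varepsilon_1\le\dots\le\varepsilon_d$. The set*

$$\{(a,\theta)\in\mathbb R^q\times S^{q-1}:|a|\le R,\ |b_k(a,\theta)|\le\varepsilon_k\text{ for all }k\}$$

*has measure at most $CR^N\prod_k\min(1,\varepsilon_k)$. If $r<d$, it is empty unless $\varepsilon_{r+1}\ge C^{-1}R^{-N}$.*

PROOF. By homogeneity we may replace the sphere by the shell $1\le|v|\le2$, after multiplying each $\varepsilon_k$ by $2^d$. Let $\Delta_j$ be the largest absolute value of a $j\times j$ minor of the derivative of $(b_1,\dots,b_j)$, with $\Delta_j=0$ if $j>2q$. Set

$$\eta_f(R)=\min_{j\le d}\ \min_{|a|\le R,\ 1\le|v|\le2}\Big(\max_{k\le j}|b_k|+\Delta_j\Big).$$

This function is positive by regularity, and it is nonincreasing and semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak, Coste and Roy, 1998, Section 2.6). Applying this to $1/\eta_f$ gives

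$$\eta_f(R)\ge2\eta_0R^{-N_0} \tag{5}$$

for some $\eta_0\in(0,1)$ and $N_0\ge1$.

Let $j$ be the number of indices with $\varepsilon_k\le\eta_0R^{-N_0}$. If $j\ge1$, then $\Delta_j\ge\eta_0R^{-N_0}$ on our set. Split the set according to which minor is largest, and fix the other $2q-j$ coordinates. By Bézout's theorem, each value of $(b_1,\dots,b_j)$ has at most $d^j$ preimages at which this minor is nonzero. Changing variables bounds the volume by $CR^{2q+N_0}\prod_{k\le j}\varepsilon_k$. This bound is trivial for $j=0$.

Since $\min(1,\varepsilon_k)\ge\eta_0R^{-N_0}$ for $k>j$, the first assertion follows. The second follows from the same growth bound, applied to the positive minimum of $\max_{k\le r+1}|b_k|$. □

Let $0<\delta\le1$. Put $\ell_*=\delta^{1/(r+1)}$ if $r<d$, and $\ell_*=1$ if $r=d$. With $\bar\ell=\min(\ell,1)$, define

$$G_\delta(\ell)=\min(1,\ell_*/\bar\ell)^{q+3}\prod_{k=1}^r\min(1,\delta/\bar\ell^k),\qquad \omega(\delta)=\int_0^{\ell_*}G_\delta(\ell)\,\ell^{q-1}d\ell .$$

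**Lemma 2.3** *Let $f$ be regular. Then $\Pr(A_\delta)\ge\omega(\delta)/C$. Moreover, there is $\kappa>0$ such that, for every measurable $\psi\ge0$,*

$$E\big[e^{\kappa(|X|+|H|)}\psi(|PH|,QH);A_\delta\big]\le C\int_{\mathcal S^\perp}\int_0^\infty\psi(\ell,w)\,G_\delta(\ell)\,e^{-\kappa(\ell+|w|)}\ell^{q-1}d\ell\,dw. \tag{6}$$

PROOF. Lemma 2.2 with $\varepsilon_k=M\delta/\bar\ell^k$ gives, for $R,M\ge1$,

$$\operatorname{meas}\{(a,\theta):|a|\le R,\ |b(a,\ell\theta)|\le M\delta\}\le C(RM)^NG_\delta(\ell). \tag{7}$$

When $r<d$, the first factor of $G_\delta$ may be inserted because the set is empty unless $\ell_*/\bar\ell\ge C^{-1}(RM)^{-N}$.

Exponential decay gives $g(x)g(x+h)\le Ce^{-L/2}e^{-3\kappa(|x|+|h|)}$ for small $\kappa$. Write $a=Px$, $Ph=\ell\theta$ and $w=Qh$. Split the expectation into the regions $i-1\le L<i$, $R-1\le|a|<R$, for positive integers $i,R$. On such a region, $A_\delta$ implies $|b|\le Ci^d\delta$ by Lemma 2.1. Integrate out $Qx$ and apply (7). The factors $e^{-i/2}e^{-\kappa R}$ make the sum over $i,R$ converge, which proves (6).

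For the lower bound, choose a zero of $(b_1,\dots,b_r)$ in $\mathbb R^q\times S^{q-1}$, or any point if $r=0$. The radial derivative in $v$ vanishes at a zero, so the map restricted to this product is a submersion there. Hence, for $\ell\le\ell_*$, the points of a fixed bounded neighborhood that satisfy $|b_k(a,\theta)|\le\min(1,\delta/\ell^k)$ for all $k\le r$ have measure at least $G_\delta(\ell)/C$. At these points $|b(a,\ell\theta)|\le C\delta$.

Now take $Px=a$, $Ph=\ell\theta/C_1$, $|Qx|\le1$ and $1\le|Qh|\le2$. If the constant $C_1$ is large enough, these pairs lie in $A_\delta$ by Lemma 2.1. Their density is bounded below, so integration gives the result. □

PROOF OF THEOREM 2.1. (a) For $\ell\ge\ell_*$ we have $G_\delta(\ell)\le G_\delta(\ell_*)(\ell_*/\bar\ell)^{q+3}$. Also $\omega(\delta)\ge G_\delta(\ell_*)\ell_*^q/q$, because $G_\delta$ is nonincreasing. Together these give

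$$\int_0^\infty\ell^{j}G_\delta(\ell)e^{-\kappa\ell}\ell^{q-1}d\ell\le C\ell_*^{j}\,\omega(\delta),\qquad j=0,2 .$$

By Lemma 2.3, the matrices $K(c)$ are bounded and, for all unit $e\in\mathcal S^\perp$ and $\eta>0$,

$$\Pr(|e^TH|\le\eta\mid A_\delta)\le C\eta,\qquad E[|PH|^2\mid A_\delta]\le C\ell_*^2. \tag{8}$$

We claim that $E[|PH|^2\mid A_\delta]\to0$. If $r<d$, this follows from (8). If $r=d$ and $q\le D$, monotone convergence gives

$$\omega(\delta)/\delta^d\to\int_0^1\ell^{q-1-D}d\ell=\infty .$$

Since $G_\delta(\ell)\le\delta^d\bar\ell^{-D}$, Lemma 2.3 yields $E[|PH|^2\mid A_\delta]\le\eta^2+C\eta^{-D}\delta^d/\omega(\delta)$ for each $\eta\in(0,1)$. This proves the claim.

The first inequality in (8) now shows that $|PH|/|H|\to0$ in probability, and that $e^TK(c)e$ is bounded below. So every limit point of $K(c)$ has kernel exactly $\mathcal S$. Continuity of separated eigenspaces gives $\mathcal S(c)\to\mathcal S$.

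(b) The line $m+tu$ projects onto $a+(t_0+st)\theta$ for some $t_0$. Hence $V-\sigma^2=b(a,\theta)^T\Gamma'b(a,\theta)$, where $\Gamma'$ is the covariance matrix of $((t_0+sT)^k)_{k\le d}$. The change from $\Gamma$ to $\Gamma'$ is triangular with diagonal $s,\dots,s^d$. So $\det\Gamma'=s^{2D}\det\Gamma$.

Take a continuous test function with compact support in $\{Ph\ne0,\ Qh\ne0\}$. On that support, $\Gamma'$ is continuous and uniformly positive definite. Use (3), a partition of unity, and the coordinates $(b,z)$ near $Z_f$. Substitute $b=\delta y$ and apply dominated convergence. The integral over $y$ tends to the volume of $\{y^T\Gamma'y\le1\}$, which is $c_ds^{-D}(\det\Gamma)^{-1/2}$. This gives (4) for such test functions.

Finally, $\delta^{-d}G_\delta(\ell)\le\bar\ell^{-D}$, and this bound is integrable in (6) because $q>D$. So the rescaled mass and second moments outside

$$\{|x|+|h|\le R,\ |Ph|\ge1/R,\ |Qh|\ge1/R\}$$

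tend to zero as $R\to\infty$, uniformly in $\delta$. This completes the proof. □

For even $d$, a link with a definite leading form has no false contours. For odd $d$ they are unavoidable, so case (b) holds for almost every link with $q>D$. The following is an affine version of a standard parity argument; compare Debarre and Manivel (2000).

**Proposition 2.1** *If $d$ is odd and $q\ge d+1$, then almost every $f\in\mathcal P_d$ has a false contour.*

PROOF. Let $i=(d-1)/2$. Restrict $a$ and $v$ to orthogonal coordinate subspaces of dimensions $i$ and $i+2$. The polynomial $a_0^{d-k}b_k(a/a_0,v)$ has bidegree $(d-k,k)$ in $((a_0,a),v)$. Together these $d$ polynomials form a section of a sum of line bundles over $\mathbb{RP}^i\times\mathbb{RP}^{i+1}$. In terms of the generators $x_1,x_2$ of the mod 2 cohomology, its top Stiefel–Whitney class is

$$\prod_{k=1}^d\big((d-k)x_1+kx_2\big)=x_1^ix_2^{i+1}\ne0 .$$

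So the section has a zero.

On $\{a_0=0\}$, its components are the coefficients of $t,\dots,t^d$ in $f_d(a+tv)$, where $f_d$ is the leading form of $f$. There $a$ and $v$ are linearly independent, so these coefficients depend surjectively on $f$. This locus has dimension $d-1$. By transversality, it contains no zero for almost every $f$. □

## 3 Exhaustiveness under Ellipticity

GCR is affinely equivariant, so we may take an elliptical predictor to be spherical. Then $K(c)$ commutes with all orthogonal maps that fix $\mathcal S$ pointwise. It is therefore block diagonal, and its block on $\mathcal S^\perp$ is scalar. The only issue is the order of its eigenvalues.

Before selection, $|PH|^2/|H|^2$ has the $\operatorname{Beta}(q/2,(p-q)/2)$ distribution. When false contours dominate, selection removes exactly $D$ degrees of freedom.

**Theorem 3.1** *Suppose that $X$ is spherical, $f$ is regular, $q>D$ and $Z_f\neq\emptyset$. As $c\downarrow\sigma^2$, the conditional law of $|PH|^2/|H|^2$ tends to $\operatorname{Beta}((q-D)/2,(p-q)/2)$, and*

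$$K(c)\to K_0=\Lambda\begin{pmatrix}(q-D)\Theta&0\\0&I_{p-q}\end{pmatrix}. \tag{9}$$

*Here $\Lambda>0$, and $\Theta$ is positive semidefinite with trace $1$ and rank at least $q-d$. If $X\sim N(0,I_p)$, then*

$$\Theta=\frac{W(f)}{\operatorname{tr}W(f)},\qquad W(f)=\int\theta\theta^Te^{-|a|^2}d\lambda_f(a,\theta). \tag{10}$$

PROOF. In (4), the factors $g(x)$, $g(\tilde x)$ and $\Gamma$ depend only on $|a|^2+|\zeta|^2$, $t$ and $\tilde t$. So under the normalized measure $\mu$, the three variables $s$, $\xi$ and $(a,\theta,\zeta,t,\tilde t)$ are independent. Moreover $\xi$ is uniform and $s^2$ has the stated law. Since $h=(\tilde t-t)u$, we obtain (9) with

$$\Lambda=\frac{E(\tilde t-t)^2}{p-D},\qquad \Theta=\frac{E[(\tilde t-t)^2\theta\theta^T]}{E(\tilde t-t)^2}.$$

Because $\lambda_f$ has full support, the direction of every false contour lies in the range of $\Theta$. The lines with such directions form a manifold of dimension $(\operatorname{rank}\Theta-1)+(q-1)$. It contains $Z_f$, which has dimension $2q-2-d$. Hence $\operatorname{rank}\Theta\ge q-d$.

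In the normal case $\Gamma$ is constant, and $g(x)g(\tilde x)$ depends on $a$ only through the factor $e^{-|a|^2}$. This gives (10), and $W(f)$ is finite because $\mu$ is. □

**Theorem 3.2** *(a) Suppose that $X$ is elliptical and $f$ is regular. For all $c>\sigma^2$ close enough to $\sigma^2$,*

$$\dim(\mathcal S(c)\cap\mathcal S)\ge\min(q,D+1).$$

*In particular, GCR is exhaustive if $q\le D+1$.*

*(b) Suppose that $q\ge D+2$ and $X\sim N(0,I_p)$. There is a set of links of positive Lebesgue measure in $\mathcal P_d$ such that, for each of them and all $c>\sigma^2$ close enough to $\sigma^2$,*

$$\operatorname{dist}(\mathcal S(c),\mathcal S)=1,\qquad\dim(\mathcal S(c)\cap\mathcal S)=\max(D+1,\,2q-p).$$

The term $2q-p$ appears only because any two $q$-dimensional subspaces of $\mathbb R^p$ meet in at least that dimension.

PROOF. (a) In case (a) of Theorem 2.1, the block structure gives $\mathcal S(c)=\mathcal S$ for small thresholds. Otherwise (9) holds. The matrix $(q-D)\Theta$ has trace $q-D$ and rank at least $q-d>q-D$. So at most $q-D-1$ of its eigenvalues are $\ge1$, and at least $D+1$ are $<1$. For small thresholds, the corresponding eigenvectors of $K(c)$ lie in both $\mathcal S$ and $\mathcal S(c)$.

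(b) Put $k=q-D-1$. By the proof of (a), it suffices to find a set of regular links of positive measure for which $(k+1)\Theta$ has $k$ eigenvalues greater than $1$.

*Step 1: a link with suitable false contours.* Write points of $\mathbb R^q$ as $(y,z)\in\mathbb R^{q-k}\times\mathbb R^k$, and let $\varepsilon=1/(4k)$. Set

$$f_*(y,z)=\phi_*(y)-\varepsilon|z|^2,\qquad \phi_*(y)=|y|^2+\eta\sum_{j=3}^dy_1^{j-1}y_j. \tag{11}$$

Choose $\eta>0$ so small that $\nabla^2\phi_*>I$ on the closed unit ball.

The link $f_*$ vanishes on the line through $0$ with direction $v=(e_1,\varepsilon^{-1/2}e_1)$. At $a=0$ and this $v$, differentiate $f_*(a+tv)$ with respect to $a_1$, $v_1$ and $v_j$ for $3\le j\le d$. The results are $2t$, $2t^2$ and $\eta t^j$. So the derivative of $b$ has rank $d$, and this false contour persists under small perturbations of $f_*$.

Consider the family $\phi(y)-\varepsilon|z|^2$, where $\phi$ has degree at most $d$. Where $v_y\ne0$, the vector $b$ depends surjectively on $\phi$. Where $v_y=0$ and $v_z\neq0$, we have $b_2\ne0$, and $b_1$ has nonzero derivative in $a_z$. By transversality, almost every member of the family is regular.

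Choose a regular member $f_0$ so close to $f_*$ that $\nabla^2\phi>I$ on the unit ball and $Z_{f_0}$ meets $\{|a|<1/2\}$. On $Z_{f_0}\cap\{|a|<1\}$, the equation $b_2=0$ gives $\varepsilon|\theta_z|^2\ge|\theta_y|^2/2$. Thus

$$|\theta_z|^2\ge\frac1{1+2\varepsilon}=\frac k{k+1/2}. \tag{12}$$

*Step 2: dilation.* Replacing $f_0(x)$ by $f_0(x/\tau)$ dilates its false contours and multiplies their measure by a constant. So $\Theta$ becomes the average of $\theta\theta^T$ under $e^{-\tau^2|a|^2}d\lambda_{f_0}$. For $\tau\ge1$, this measure gives mass at most $Ce^{-\tau^2}$ to $\{|a|\ge1\}$, and at least $e^{-\tau^2/4}/C$ to $\{|a|<1/2\}$.

By orthogonal symmetry in $z$, the matrix $\Theta$ is block diagonal and its $z$-block is scalar. By (12), this scalar exceeds $1/(k+1)$ for large $\tau$. Call the resulting regular link $f_1$.

*Step 3: positive measure.* Let $f=f_1+\iota U$, where $U$ is uniform on the unit ball of $\mathcal P_d$. Then $f$ is almost surely regular. The eigenvalue condition is open, so it suffices to show that $W(f)\to W(f_1)$ in probability as $\iota\to0$.

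By the implicit function theorem, integrals of continuous compactly supported functions against $\lambda_f$ converge to those against $\lambda_{f_1}$. It remains to control large $|a|$.

We have $|\eta_f(R)-\eta_{f_1}(R)|\le C\iota R^{d^2}$. Take $\eta_0,N_0$ from (5) for $f_1$, and set $R_\iota=\lfloor\iota^{-1/(2N_0+2d^2)}\rfloor$. For small $\iota$, the link $f$ satisfies (5) with $\eta_0$ halved whenever $1\le R\le R_\iota+1$. So the volume bound of Lemma 2.2 holds uniformly in this range. Replacing $a$ by $a+t\theta$, $|t|\le1$, changes $|b|$ by a bounded factor, so that bound transfers to $\mathcal L$. By (2),

$$\lambda_f(|a|<R)\le CR^N,\qquad1\le R\le R_\iota .$$

Hence the region $R\le|a|<R_\iota$ contributes uniformly little to (10) when $R$ is large.

For $(a,\theta)\in\mathcal L$, adding $\sum_j\alpha_j(\theta^Tx)^j$ to the link adds $(\alpha_1,\dots,\alpha_d)$ to $b(a,\theta)$. Thus $f\mapsto b(a,\theta)$ has a uniformly bounded right inverse, and the random vector $b(a,\theta)$ has density at most $C\iota^{-d}$. Fatou's lemma and (2) give

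$$E\lambda_f(|a|<R)\le C\iota^{-d}R^{q-1}.$$

The expected contribution of $|a|\ge R_\iota$ to (10) is therefore at most $C\iota^{-d}\sum_{R\ge R_\iota}(R+1)^qe^{-R^2}$, which tends to zero. □

## 4 The Limit of Robustness against Non-ellipticity

Theorem 2.1(a) proves the anticipated robustness of GCR when $q\le D$. This range cannot be extended by even one index.

**Theorem 4.1** *Suppose that $q\ge D+1$. There are a smooth positive log-concave density $g$ and a nonempty open set $\mathcal U\subset\mathcal P_d$ such that every regular $f\in\mathcal U$ satisfies*

$$\liminf_{c\downarrow\sigma^2}\operatorname{dist}(\mathcal S(c),\mathcal S)>0 .$$

*The ratio of $g$ to the standard normal density can be taken uniformly as close to $1$ as desired.*

PROOF. We alter the normal density in a region that the limiting lines avoid. This changes $\Sigma$ but leaves $K_0$ unchanged.

Take $f_*$ from (11) with $k=1$, which is possible because $q-1\ge d$. Let $e_z$ be the unit vector of the coordinate $z$, and let $e_w$ be a coordinate vector in $\mathcal S^\perp$. At $a=\pm e_z$,

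$$b_1=\mp2\varepsilon v_z,\qquad b_2=|v_y|^2-\varepsilon v_z^2 ,$$

and these have no common zero with $|v|=1$. By compactness, there are a ball $B\subset\mathbb R^q$ about $e_z$, of radius less than $1$, and a neighborhood $\mathcal U$ of $f_*$ such that no false contour of any $f\in\mathcal U$ meets $B\cup(-B)$. By Step 1 above, we may shrink $\mathcal U$ so that each $f\in\mathcal U$ has a false contour with $\theta_z\ne0$.

Let $\psi\ge0$ be the sum of two identical smooth radial bumps centered at $\pm(e_z+e_w)$, whose supports project into $\pm B$. Let

$$g(x)\propto\exp(-|x|^2/2-\gamma\psi(x)).$$

For small $\gamma>0$, this density is log-concave and its ratio to the normal density is close to $1$. It is even in $x$, and separately even in each coordinate other than $z$ and $w$. So $\Sigma$ is diagonal apart from its $(z,w)$ block. Since $zw>0$ on the support of $\psi$,

$$\Sigma_{zw}\propto\int zw\,e^{-|x|^2/2}(e^{-\gamma\psi}-1)\,dx<0 .$$

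Every line that projects onto a false contour misses the support of $\psi$. So (4) is a constant multiple of its normal counterpart. Hence $K(c)$ converges to the matrix $K_0$ given by (9) and (10), and $(K_0)_{zz}>0$. It follows that

$$e_w^T\Sigma^{-1}K_0e_z=(\Sigma^{-1})_{wz}(K_0)_{zz}\ne0 .$$

Thus $\mathcal S$ is not invariant under $\Sigma^{-1}K_0$. Every limit point of $\mathcal S(c)$ is invariant under this matrix, so $\mathcal S$ is not a limit point. □

## 5 Failure at Practical Thresholds

The results so far concern the limit $c\downarrow\sigma^2$. For quadratic links, a direct computation shows failure at fixed thresholds as well. For comparison, the two-index simulations of Li, Zha and Chiaromonte (2004) retain about 8% of the pairs.

Let $X\sim N(0,I_p)$. Split $x=(y,z,w)$ into blocks of sizes $n_1,n_2,n_3\ge1$, and let

$$f=|y|^2-\varepsilon|z|^2,\qquad0<\varepsilon<1,\qquad c=\sigma^2+2\gamma^2,\quad\gamma>0 .$$

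By symmetry, $K(c)$ is scalar on each block, with eigenvalues $K_y,K_z,K_w$.

**Theorem 5.1** *We have $K_z>K_w$ and $\operatorname{dist}(\mathcal S(c),\mathcal S)=1$ in each of the following cases:*

*(a) $(\gamma+\varepsilon)/(1+\varepsilon)\le(n_1-3-\varepsilon)/p$;*

*(b) $\varepsilon=1/10$, the sizes $n_1=n_2=n_3$ exceed an absolute constant, and $0.01\le\Pr(V\le c)\le0.6$.*

For Example 2.1, part (a) covers every $\gamma\le0.065$.

PROOF. Suppose first that $K_z>K_w$. If the $q$th smallest eigenvalue exceeds $K_w$, then $\mathcal S(c)\supset\mathcal S^\perp$. Otherwise $\mathcal S(c)$ is orthogonal to the $z$-block. In either case the distance is $1$. It remains to prove that $K_z>K_w$.

Let $A=\operatorname{diag}(I,-\varepsilon I,0)$, and let $U_1,U_2,U_3$ be the squared lengths of the blocks of $u$. Put

$$\alpha=u^TAu=U_1-\varepsilon U_2,\qquad \nu=|Au|^2-\alpha^2=U_1+\varepsilon^2U_2-\alpha^2 .$$

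Along the line $m+tu$ the variable $T$ is standard normal, so $V-\sigma^2=4(u^TAm)^2+2\alpha^2$. Given $H$, we have $m\sim N(0,(I-uu^T)/2)$. Therefore

$$\Pr(V\le c\mid H)=\Phi\big((\gamma^2-\alpha^2)/\nu\big),$$

where $\Phi$ is the $\chi_1^2$ distribution function. Since $|H|$ is independent of $u$, the difference $K_z-K_w$ has the sign of

$$E\Big[\Big(\frac{U_2}{n_2}-\frac{U_3}{n_3}\Big)\Phi\Big(\frac{\gamma^2-\alpha^2}{\nu}\Big)\Big]. \tag{13}$$

(a) The ratio $\tau=U_2/(1-U_1)$ is independent of $U_1\sim\operatorname{Beta}(n_1/2,(n_2+n_3)/2)$. The function $\tau/n_2-(1-\tau)/n_3$ is strictly increasing and has mean zero. So it suffices to show that $E[(1-U_1)\Phi\mid\tau]$ is strictly increasing in $\tau$.

The hypothesis implies $\gamma<1$. Change variables from $U_1$ to $\alpha$, using

$$U_1=\frac{\alpha+\varepsilon\tau}{1+\varepsilon\tau},\qquad \nu=(1-\alpha)\Big(\alpha+\frac{\varepsilon(1+\varepsilon)\tau}{1+\varepsilon\tau}\Big).$$

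Up to a constant, the conditional expectation is the integral of

$$I(\alpha,\tau)=(\alpha+\varepsilon\tau)^{\frac{n_1}2-1}(1-\alpha)^{\frac{n_2+n_3}2}(1+\varepsilon\tau)^{-\frac p2}\,\Phi\big((\gamma^2-\alpha^2)/\nu\big)$$

over $\max(-\varepsilon\tau,-\gamma)<\alpha<\gamma$. This domain does not shrink as $\tau$ grows.

We have $x\Phi'(x)\le\Phi(x)/2$ and $0\le\partial_\tau\log\nu\le\varepsilon(1+\varepsilon)/(\alpha+\varepsilon\tau)$. Hence

$$\partial_\tau\log I\ge\frac\varepsilon2\Big(\frac{n_1-3-\varepsilon}{\alpha+\varepsilon\tau}-\frac p{1+\varepsilon\tau}\Big).$$

The right side is positive, because $(\alpha+\varepsilon\tau)/(1+\varepsilon\tau)<(\gamma+\varepsilon)/(1+\varepsilon)$.

(b) Write $\chi(U_1,U_2)=(\gamma^2-\alpha^2)/\nu$ and $\chi_0=\chi(\frac13,\frac13)$. As $n_1\to\infty$, the vector $(U_1,U_2,U_3)$ leaves any fixed cube about $(\frac13,\frac13,\frac13)$ with exponentially small probability. So $V$ converges in law to a continuous distribution, and $\Pr(V\le c)-\Phi(\chi_0)\to0$ uniformly in $c$. The hypothesis therefore forces $10^{-4}\le\chi_0\le3/4$ for large $n_1$.

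At the center of the cube $\alpha=0.3$, and

$$\frac{\partial\chi}{\partial U_2}=\frac{2\varepsilon\alpha-\chi_0(\varepsilon^2+2\varepsilon\alpha)}{\nu}=\frac{0.06-0.07\chi_0}{\nu}.$$

So this derivative has a positive lower bound on a fixed small cube. By exchangeability of $U_2$ and $U_3$, (13) is a positive multiple of

$$E\big[(U_2-U_3)\{\Phi(\chi(U_1,U_2))-\Phi(\chi(U_1,U_3))\}\big].$$

The integrand is at least $(U_2-U_3)^2/C$ on the cube, and at least $-1$ elsewhere. Since $E(U_2-U_3)^2$ is of order $1/n_1$, the expectation is positive for large $n_1$. □

The sample algorithm replaces $V(X_i,X_j)$ by the empirical variance $\widehat V_{ij}$ of the responses in a cylinder of radius $\rho$ about the line. It averages $(X_j-X_i)(X_j-X_i)^TI(\widehat V_{ij}\le c)$ over all pairs to get a matrix $\widehat F$. Its estimate $\widehat{\mathcal S}$ is spanned by the bottom $q$ eigenvectors of $\widehat\Sigma^{-1}\widehat F$.

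**Corollary 5.1** *In either case of Theorem 5.1, for every $\eta>0$,*

$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \Pr\big(\operatorname{dist}(\widehat{\mathcal S},\mathcal S)<1-\eta\big)=0 .$$

PROOF. Given $X_1,X_2$, the variance $\widehat V_{12}$ converges almost surely to the population variance in the cylinder. That variance tends to $V(X_1,X_2)$ as $\rho\to0$, and $\Pr(V=c)=0$. So the probability that $I(\widehat V_{12}\le c)$ differs from $I(V(X_1,X_2)\le c)$ vanishes in the iterated limit.

The Cauchy–Schwarz inequality and the law of large numbers for U-statistics then give $\widehat F\to\Pr(V\le c)K(c)$ in probability, in the same iterated sense. Also $\widehat\Sigma\to I$. Limits of bottom eigenspaces are bottom eigenspaces of the limit, and each of these is at distance $1$ from $\mathcal S$. □

## 6 Conclusions

Requiring a polynomial of degree $d$ to be nearly constant on one line imposes conditions of total degree $d(d+1)/2$ on the direction of that line. This number governs how many indices GCR can be relied on to find. Under ellipticity it is four for generic quadratics and seven for generic cubics, and without ellipticity it is one fewer. The simulations of Li, Zha and Chiaromonte (2004) have $q\le2$, below all these thresholds. Genericity cannot be dropped in general, as Example 2.1 shows when regarded as an element of $\mathcal P_3$.

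The obstruction does not come from using infinite lines. The proofs in Sections 2 to 4 apply unchanged if the variance is computed only on the segment between the two points, as in Liu and Liao (2020). Their bounded-support setting is outside Assumption 2.1, and their conditional rates are not contradicted.

The obstruction does disappear if variances are averaged over parallel lines before thresholding. For any polynomial link with central subspace $\mathcal S$, Lemma 2.1 gives $EV(X,X+u)-\sigma^2\ge|Pu|^2/C$ for all unit vectors $u$. This average is the one-dimensional case of the criterion of Fertl and Bura (2021).

We have not treated non-polynomial links or predictors with bounded support. Apart from Corollary 5.1, our results are at the population level. For $d\ge3$, we do not quantify how small the threshold must be before the failures appear.

## References

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

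Brandes, J. (2020). The density of rational lines on hypersurfaces: a bihomogeneous perspective. arXiv:2008.08962.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* 86, 328–332.

Debarre, O. and Manivel, L. (2000). Sur les intersections complètes réelles. *C. R. Acad. Sci. Paris Sér. I* 331.

Fertl, L. and Bura, E. (2021). Conditional variance estimator for sufficient dimension reduction. arXiv:2102.08782.

Guillemin, V. and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.

Li, B., Zha, H. and Chiaromonte, F. (2004). Linear contour learning: a method for supervised dimension reduction. *Proceedings of UAI 2004*. arXiv:1408.3359.

Li, B., Zha, H. and Chiaromonte, F. (2005). Contour regression: a general approach to dimension reduction. *Ann. Statist.* 33, 1580–1616.

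Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Liu, H. and Liao, W. (2020). Learning functions varying along a central subspace. arXiv:2001.07883.
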